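\documentclass[11pt,a4paper,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\core}{core}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{{\large \textbf{MIXED BINARY/TERNARY CODES WITH A FORBIDDEN ODD DISTANCE}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\small \textbf{Abstract.} Let $M(n_2,n_3,d)$ be the largest size of a code with $n_2$ binary and $n_3$ ternary coordinates in which no two words are at distance exactly $d$. For every fixed odd $d=2t+1\geq 3$ we prove that $M(n_2,n_3,d)=\Theta(2^{n_2}3^{n_3}/(n_3+1)^t)$, uniformly in $n_2$ and $n_3$. So for ternary codes a single missing odd distance forces the order of the sphere-packing bound, and this order is attained. For this problem the linear programming bound and the semidefinite bound based on triples stay above a positive fraction of the space, depending only on $d$. The bound based on quadruples saves a factor of order at least $\sqrt{n_3}$. For the same distances we also bound $q$-ary codes of length $n$ without three words at mutual distance $d$. Their size is $O(q^n/n^t)$ if $q\geq 4$, which is sharp for $q=4$, and $O(3^n/n^{t-1})$ if $q=3$.}\\

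\noindent \textbf{Key words:} mixed binary/ternary code, forbidden distance, sphere-packing bound, semidefinite programming, triangle-free set

\noindent \textbf{MSC 2020:} 94B65, 05D05, 05D10, 90C22

\section{Introduction}

Write $\Z_+=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$, and let $\Z_q=\{0,\ldots,q-1\}$ be the integers modulo $q$. For $n_2,n_3\in\Z_+$ put $X\coloneqq\Z_2^{n_2}\times\Z_3^{n_3}$. The elements of $X$ are \textit{words} and its subsets are \textit{mixed binary/ternary codes}. The \textit{support} $\supp(v)$ of a word $v$ is the set of coordinates in which it is nonzero, and the \textit{distance} of two words is $d_H(v,w)\coloneqq|\supp(v-w)|$. By $e_u$ we denote the word with $1$ in coordinate $u$ and $0$ elsewhere. The same terms are used in $\Z_q^n$.

Brouwer, H\"am\"al\"ainen, \"Osterg{\aa}rd and Sloane \cite{BHOS} bounded the largest size $N(n_2,n_3,d)$ of a code in $X$ with minimum distance at least $d$ by linear programming. Litjens \cite{Litjens} improved many of their bounds by semidefinite programming. The open cases mostly have a length that is large compared to $d$. In that range we ask how much a single excluded distance costs, and how much of this cost the two methods detect. Let $M(n_2,n_3,d)$ be the largest size of a code in $X$ with no two words at distance exactly $d$. Clearly $N(n_2,n_3,d+1)\leq M(n_2,n_3,d)$.

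The two alphabets differ most when $d$ is odd. The binary words of even weight avoid all odd distances and fill half of the space. Our main result determines what happens in the presence of ternary coordinates.

\begin{theorem}\label{thm:main}
For every odd $d=2t+1\geq3$ there is a constant $K$, depending only on $t$, such that for all $n_2,n_3\in\Z_+$,
\[
\frac{1}{2^{t+2}}\cdot\frac{2^{n_2}3^{n_3}}{(n_3+1)^t}\;\leq\; M(n_2,n_3,d)\;\leq\; K\cdot\frac{2^{n_2}3^{n_3}}{(n_3+1)^t}.
\]
The graph on $X$ that joins words at distance $d$ has chromatic number between $(n_3+1)^t/K$ and $2^{t+2}(n_3+1)^t$.
\end{theorem}

The sphere-packing bound for a ternary code that avoids all of the distances $1,\ldots,2t+1$ has order $3^n/n^t$. Theorem \ref{thm:main} gives the same order when only the last of these distances is excluded.

The hierarchy of \cite{Litjens} applies to $M(n_2,n_3,d)$ after one change. Let $\CC_k$ consist of the subsets of $X$ with at most $k$ elements, and for $D\in\CC_k$ let $S(D)$ consist of the sets $C\in\CC_k$ with $D\subseteq C$ and $|D|+2|C\setminus D|\leq k$. Set
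\begin{align}\label{eq:sdp}
&M_k(n_2,n_3,d)\coloneqq\max\sum_{v\in X}x(\{v\}),\ \text{ over all }x:\CC_k\to\R\text{ such that}\\
&\text{(i) } x(\emptyset)=1,\nonumber\\
&\text{(ii) } x(C)=0\text{ whenever }C\text{ contains two words at distance }d,\nonumber\\
&\text{(iii) } (x(C\cup C'))_{C,C'\in S(D)}\text{ is positive semidefinite for all }D\in\CC_k.\nonumber
\end{align}
For $k\geq2$ this is an upper bound on $M(n_2,n_3,d)$, because the indicator function of the subsets of an admissible code is feasible. The case $k=2$ is the linear programming bound, and $k=3$ is the level computed in \cite{Litjens}. Both turn out to miss the entire factor $(n_3+1)^t$.

\begin{theorem}\label{thm:sdp}
Let $d=2t+1\geq3$. For all $n_2,n_3\in\Z_+$,
\[
M_2(n_2,n_3,d)\geq M_3(n_2,n_3,d)\geq\frac{2^{n_2}3^{n_3}}{(2^d+1)^4}.
\]
If $n_3\geq 2t$, then
\[
M_4(n_2,n_3,d)\leq\Big(\frac{1}{\lfloor n_3/t\rfloor}+\frac{1}{\sqrt{n_3-2t+1}}\Big)2^{n_2}3^{n_3}.
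\]
\end{theorem}

The method behind Theorem \ref{thm:main} also finds three words at mutual distance $d$, which we call a \textit{triangle}. Let $\alpha_q(n,d)$ be the largest size of a code in $\Z_q^n$ with no two words at distance $d$, and let $T_q(n,d)\geq\alpha_q(n,d)$ be the largest size of a code in $\Z_q^n$ with no triangle.

\begin{theorem}\label{thm:qary}
For every odd $d=2t+1\geq3$ there is a constant $K$, depending only on $t$, such that for all $n\geq1$:
\begin{enumerate}[\upshape(i)]
\item $\alpha_q(n,d)\leq Kq^n/n^t$ for every $q\geq3$;
\item $T_3(n,d)\leq K3^n/n^{t-1}$;
\item $T_q(n,d)\leq Kq^n/n^t$ for every $q\geq4$;
\item $\alpha_q(n,d)\geq 2^{-t-2}q^n/(n+1)^t$ for $q\in\{3,4\}$.
\end{enumerate}
\end{theorem}

The idea of the upper bounds is easiest to see for $d=3$. Suppose that $C\subseteq\Z_3^n$ avoids this distance, and take $c\in C$ and $u\in[n]$. One of the words $c+e_u$ and $c+2e_u$ has neighbours in $C$ in at most two coordinate directions. Otherwise we could leave these two words in directions $u'$ and $u''$, with $u,u',u''$ distinct, and arrive at two codewords at distance $3$. A word with at most two such directions has at most four neighbours in $C$. Hence $n|C|\leq4\cdot3^n$.

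For general $t$ we look for two adjacent words from which $C$ can be reached by changing disjoint sets of $t$ other coordinates. At every word, the coordinates that may be impossible to avoid form a set of bounded size (Section \ref{sec:prelim}). By Ramsey's theorem, these sets meet the errors made in a codeword in a regular pattern. Some patterns allow a decoder to recover $t$ errors one after another from short lists, and those patterns obey a packing bound (Section \ref{sec:reduction}). Every other pattern yields two codewords at distance $2t+1$ (Section \ref{sec:bounds}). Theorem \ref{thm:sdp} is proved in Section \ref{sec:sdp}, and Section \ref{sec:table} tabulates the resulting orders of magnitude.

\subsection{Comparison with earlier bounds}

Frankl and R\"odl \cite{FR} proved that a $q$-ary code avoiding a distance $d$ with $\eps n<d<(1-\eps)n$ has exponentially small density, where $d$ must be even if $q=2$. Keevash and Long \cite{KL} improved the dependence on $q$. For fixed $d$, these theorems give only a constant bound on the density.

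Binary codes with a forbidden distance were studied by Bassalygo, Cohen and Z\'emor \cite{BCZ}. For fixed even $d$, both $\alpha_2(n,d)$ and $T_2(n,d)$ have order $2^n/n^{d/2}$; see Balogh, Chen and Li \cite{BCL}, who treat cliques of every fixed size. Mukkamala and Ravi \cite{MR} posed the problem of determining $T_q(n,d)$ over larger alphabets.

The work closest to ours is that of Csajb\'ok, Mukkamala and Nagy \cite{CMN}. For even $d$ they obtain $T_q(n,d)=O(q^n/n^{d/2})$ by restricting to binary subcubes. That argument gives nothing for odd $d$, and they single out ternary codes and odd distances as the central open case. Their upper bounds at distance $3$ are constant fractions of $q^n$. We know of no earlier bound $o(q^n)$ for a fixed odd distance, even for $\alpha_q(n,d)$. As to constructions, they prove $\alpha_q(n,3)\geq q^n/n^{1+o(1)}$ using sets of Behrend type, a bound that also follows from the codes of Yekhanin \cite{Yekhanin}. For prime powers $q$ they note that BCH codes have density of order at least $n^{-\lfloor(q-1)d/q\rfloor}$. Our construction gains by allowing the even distances below $d$.

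A question of Ravi, recorded in \cite{CMN}, asks whether $T_q(n,d)=\Theta(q^n/n^{\lfloor d/2\rfloor})$ for all fixed $q\geq3$ and $d$. It is answered negatively there for $q=d=3$. Theorem \ref{thm:qary} gives a positive answer for $q=4$ and every odd $d\geq3$, and it supplies the proposed upper bound at these distances for all $q\geq4$. Together with the even case, it shows that $T_q(n,d)=o(q^n)$ for all fixed $q\geq3$ and $d\geq2$, except possibly for $q=d=3$.

We do not settle that last case, nor the order of $M(n_2,n_3,d)$ for even $d$, nor the order of $N(n_2,n_3,d)$. The constants $K$ come from Ramsey's theorem and are far too large to affect the tables in \cite{BHOS,Litjens}.

Our use of bounded sets of unavoidable coordinates is in the spirit of the delta-system method of Frankl and F\"uredi \cite{FF}. Passing from an even to an odd distance through the third point of a line resembles the way in which Gishboliner, Shapira and Wigderson \cite{GSW} obtain $5$-cycles from edge-disjoint triangles.

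\section{Preliminaries on set systems}\label{sec:prelim}

From now on $t\geq1$ is fixed and $d=2t+1$. A \textit{transversal} of a finite family $\HH$ of sets is a set that meets every member of $\HH$. In particular, the empty set is a transversal of the empty family. Let $\core(\HH)$ be the union of all inclusionwise minimal transversals of $\HH$ that have at most $2t+2$ elements. The first part of the next lemma is a standard branching argument, as in \cite{EL}.

\begin{lemma}\label{lem:core}
Let $\HH$ be a finite family of sets of size at most $t$.
\begin{enumerate}[\upshape(i)]
\item $|\core(\HH)|\leq(2t+2)t^{2t+2}$.
\item If $|T|\leq2t+2$ and $W\cap T\cap\core(\HH)=\emptyset$ for some $W\in\HH$, then some member of $\HH$ is disjoint from $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we show by induction on $\ell$ that there are at most $t^\ell$ minimal transversals of size at most $\ell$. This is clear if $\ell=0$ or $\HH=\emptyset$. Otherwise fix $W\in\HH$. A minimal transversal $T$ contains some $i\in W$, and then $T\setminus\{i\}$ is a minimal transversal of $\{V\in\HH\mid i\notin V\}$. This leaves at most $t\cdot t^{\ell-1}$ possibilities.

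For (ii), suppose that $T$ is a transversal. It contains a minimal one, which lies in $T\cap\core(\HH)$ and meets $W$. This contradicts the assumption.
\end{proof}

We use Ramsey's theorem \cite{Ramsey} in the following form. For all $R$ and $r$ there is an $R'\geq R$ such that, if the subsets of size at most $t$ of an $R'$-set are coloured with $r$ colours, then there is an $R$-subset in which the colour of such a subset depends only on its size.

We also need a well-known averaging argument (see \cite[Lemma 2.4]{CMN}). Let $p\leq q$, and keep $p$ randomly chosen letters in each coordinate of $\Z_q^n$. The expected density of a code in the resulting copy of $\Z_p^n$ equals its density in $\Z_q^n$. Therefore
\begin{equation}\label{eq:restrict}
\frac{\alpha_q(n,d)}{q^n}\leq\frac{\alpha_p(n,d)}{p^n}\quad\text{and}\quad\frac{T_q(n,d)}{q^n}\leq\frac{T_p(n,d)}{p^n}.
\end{equation}

\section{Reduction to homogeneous sets of coordinates}\label{sec:reduction}

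In this section $q\in\{3,4\}$ and $C\subseteq\Z_q^n$ is an arbitrary code. For $y\in\Z_q^n$ and $k\in\Z_+$ define
\[
\HH_k(y)\coloneqq\{\supp(y-c)\mid c\in C,\ d_H(y,c)=k\},
\]
and put
\[
Z(y)\coloneqq\core(\HH_{t-1}(y))\cup\core(\HH_t(y)).
\]
By Lemma \ref{lem:core}(i) we have $|Z(y)|\leq m$, where $m\coloneqq2(2t+2)t^{2t+2}$. Set $R\coloneqq t^2+t+m$.

\subsection{Patterns}

A \textit{composition} is a vector $a=(a_1,\ldots,a_{q-1})\in\Z_+^{q-1}$ whose \textit{size} $|a|\coloneqq a_1+\cdots+a_{q-1}$ is at most $t$. Compositions are ordered entrywise, and $\eps_j$ denotes the $j$-th unit vector. The \textit{string} of $a$ consists of $a_1$ letters $1$, followed by $a_2$ letters $2$, and so on. For $W\subseteq[n]$ with $|W|=|a|$, let $e(a,W)\in\Z_q^n$ be the word with support $W$ whose nonzero entries, read from left to right, form the string of $a$.

\begin{defn}
Let $c\in C$ and let $U\subseteq[n]$ have $R$ elements. The pair $(c,U)$ is \textit{homogeneous} if for every composition $a$ the set
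\[
F(a)\coloneqq\{p\in[|a|]\mid\text{the $p$-th smallest element of $W$ lies in }Z(c+e(a,W))\}
\]
is the same for all $W\subseteq U$ with $|W|=|a|$. The function $F$ is then the \textit{pattern} of $(c,U)$.
\end{defn}

The number of possible patterns is bounded in terms of $t$. The next two notions depend on the pattern only.

\begin{defn}
A letter $j\in[q-1]$ is \textit{pinned} at a composition $a$ if $a_j\geq1$ and there is a composition $a'\geq a$ whose string has the letter $j$ at some position in $F(a')$. A composition $a$ is \textit{decodable} if $a=0$, or if some letter $j$ is pinned at $a$ and $a-\eps_j$ is decodable.
\end{defn}

\begin{lemma}\label{lem:rules}
Let $(c,U)$ be homogeneous and let $b\leq a$ be compositions.
\begin{enumerate}[\upshape(i)]
\item If $j$ is not pinned at $a$ and $W\subseteq U$ has $|a|$ elements, then $Z(c+e(a,W))$ contains no coordinate in which $e(a,W)$ has the letter $j$.
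\item If $j$ is pinned at $a$ and $b_j\geq1$, then $j$ is pinned at $b$.
\item If $a$ is decodable, then so is $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from the definition. For (iii) we use induction on $|a|$, the case $a=0$ being trivial. Let $j$ be pinned at $a$, with $a-\eps_j$ decodable. If $b_j=0$, then $b\leq a-\eps_j$ and we are done. Otherwise $j$ is pinned at $b$ by (ii), and $b-\eps_j\leq a-\eps_j$ is decodable by induction.
\end{proof}

\subsection{A packing bound for patterns}

\begin{lemma}\label{lem:count}
Let $F$ be a pattern for which some composition of size $s\in[t]$ is decodable. Then at most $m^sq^nn^{R-s}$ homogeneous pairs have pattern $F$.
\end{lemma}

\begin{proof}
Write $U=\{u_1<\cdots<u_R\}$, and $U_I\coloneqq\{u_i\mid i\in I\}$ for $I\subseteq[R]$. Let $I_0\coloneqq\{t,2t,\ldots,st\}$. Fix the values $u_i$ with $i\notin I_0$, which can be done in at most $n^{R-s}$ ways. In the rest of the proof we consider only homogeneous pairs with pattern $F$ and with these values. We claim the following.
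\begin{quote}
If $b$ is decodable, $I\subseteq I_0$ has $|b|$ elements and $y\in\Z_q^n$, then among the pairs with $c+e(b,U_I)=y$ there are at most $m^{|b|}$ different values of $(c,U_I)$.
\end{quote}
The lemma follows by taking $I=I_0$ and summing over $y$.

We prove the claim by induction on $|b|$. If $b=0$, then $c=y$. Otherwise let $j$ be pinned at $b$, with $b-\eps_j$ decodable. Choose $b'\geq b$ and $p\in F(b')$ such that the string of $b'$ has the letter $j$ at position $p$. Since $b_j\geq1$, the string of $b$ occurs in the string of $b'$ as a subsequence that uses position $p$. At most $t-1$ positions are left unused.

Each element of $I_0$ is directly preceded and directly followed by $t-1$ elements of $[R]\setminus I_0$. So we can extend $I$ by elements of $[R]\setminus I_0$ to a set $I'$ of size $|b'|$, in which the elements of $I$ occupy exactly the positions of that subsequence. Let $i\in I$ be the $p$-th smallest element of $I'$. None of these choices depends on $(c,U)$.

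The word $y'\coloneqq c+e(b',U_{I'})$ arises from $y$ by adding prescribed letters in coordinates that have been fixed. Hence $y'$ is determined by $y$. As $p\in F(b')$, we have $u_i\in Z(y')$, which leaves at most $m$ values for $u_i$. For each of them, the induction hypothesis applies to
\[
y-je_{u_i}=c+e(b-\eps_j,U_{I\setminus\{i\}}).
\]
This gives at most $m\cdot m^{|b|-1}$ values of $(c,U_I)$.
\end{proof}

\begin{proposition}\label{prop:reduction}
There is a constant $K$, depending only on $t$, with the following property. If $s\in[t]$ and $|C|>Kq^n/n^s$, then there is a homogeneous pair for which all decodable compositions have size less than $s$.
\end{proposition}

\begin{proof}
Given $c\in C$, colour each $W\subseteq[n]$ of size at most $t$ by recording, for every composition $a$ of size $|W|$, the ranks in $W$ of the elements of $W\cap Z(c+e(a,W))$. The number of colours is bounded in terms of $t$. By Ramsey's theorem there is an $R'$, depending only on $t$, such that every $R'$-subset of $[n]$ contains a set $U$ for which $(c,U)$ is homogeneous.

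Take $K\geq(R')^t$. As $|C|\leq q^n$, the hypothesis then forces $n>R'$. By double counting, the number of homogeneous pairs is at least
\[
|C|\binom{n}{R}\Big/\binom{R'}{R}\geq|C|\,(n/R')^R.
\]
Suppose that each of these pairs has a decodable composition of size at least $s$, and hence one of size $s$. If $P$ is the number of possible patterns, Lemma \ref{lem:count} gives
\[
|C|\,(n/R')^R\leq Pm^sq^nn^{R-s}.
\]
This contradicts the hypothesis once $K\geq Pm^t(R')^R$.
\end{proof}

\section{Derivation of the bounds}\label{sec:bounds}

In the first three subsections we keep the notation of Section \ref{sec:reduction} and work with a homogeneous pair $(c,U)$. All codewords at distance $d$ will come from the following observation.

\begin{lemma}\label{lem:line}
Let $z_1,\ldots,z_r$ be distinct words that agree outside a coordinate $u$. Suppose that there are pairwise disjoint sets $W_h\in\HH_t(z_h)$, for $h\in[r]$, none of which contains $u$. Then $C$ contains $r$ words at mutual distance $d$.
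\end{lemma}

\begin{proof}
Choose $c_h\in C$ with $\supp(z_h-c_h)=W_h$. For $g\neq h$, the words $c_g$ and $c_h$ differ precisely on $W_g\cup W_h\cup\{u\}$.
\end{proof}

Let $i<j$ be nonzero letters, and let $a$ be a composition of size at most $t-1$ that is zero outside $\{i,j\}$. We associate with it a \textit{configuration}. Let $A$ consist of the $a_i$ smallest elements of $U$ and $B$ of the $a_j$ largest, and put $y_0\coloneqq c+e(a,A\cup B)$. Since $R>t+m$, we can choose
\[
u\in U\setminus(A\cup B\cup Z(y_0)).
\]
Put $W\coloneqq A\cup B\cup\{u\}$ and $y_h\coloneqq y_0+he_u$. The coordinate $u$ lies between $A$ and $B$, so
\begin{equation}\label{eq:config}
y_h=c+e(a+\eps_h,W)\quad\text{and}\quad W\in\HH_{|a|+1}(y_h)\qquad\text{for }i\leq h\leq j.
\end{equation}

We call $a$ \textit{saturated} for $\{i,j\}$ if moreover $i$ is not pinned at $a+\eps_i$ and $j$ is not pinned at $a+\eps_j$. In that case Lemma \ref{lem:rules}(i) gives
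\begin{equation}\label{eq:free}
(A\cup\{u\})\cap Z(y_i)=\emptyset\quad\text{and}\quad(B\cup\{u\})\cap Z(y_j)=\emptyset.
\end{equation}

Two remarks provide saturated compositions. First, suppose that all decodable compositions have size less than $s$, where $s\leq t$. Then a largest decodable composition that is zero outside $\{i,j\}$ is saturated, and its size is less than $s$. Second, if $a$ is saturated and $|a|<t-1$, then $a+\eps_i$ is saturated by Lemma \ref{lem:rules}(ii). So the size of a saturated composition can be raised to any value up to $t-1$.

\subsection{Two words}

\begin{lemma}\label{lem:two}
If there is a saturated composition, then $C$ contains two words at distance $d$.
\end{lemma}

\begin{proof}
Take a saturated composition of size $t-1$ and its configuration. By (\ref{eq:config}), the set $W$ belongs to both $\HH_t(y_i)$ and $\HH_t(y_j)$. By (\ref{eq:free}) and Lemma \ref{lem:core}(ii), some $W_i\in\HH_t(y_i)$ is disjoint from $A\cup\{u\}$. Let $T\coloneqq W_i\cup\{u\}$. Then $W\cap T\subseteq B\cup\{u\}$, which misses $Z(y_j)$. A second application of Lemma \ref{lem:core}(ii) gives a set $W_j\in\HH_t(y_j)$ disjoint from $T$. Now apply Lemma \ref{lem:line} to $y_i$ and $y_j$.
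\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qary}(i)]
By (\ref{eq:restrict}) we may assume that $q=3$. If $|C|>K3^n/n^t$, then Proposition \ref{prop:reduction} with $s=t$ gives a homogeneous pair with a composition that is saturated for $\{1,2\}$. By Lemma \ref{lem:two}, the distance $d$ occurs in $C$.
\end{proof}

\subsection{Three words}

\begin{lemma}\label{lem:three}
If there is a saturated composition of size at most $t-2$, then $C$ contains a triangle.
\end{lemma}

\begin{proof}
Take a saturated composition of size exactly $t-2$ and its configuration. Now $W$ belongs to $\HH_{t-1}(y_i)$ and to $\HH_{t-1}(y_j)$.

We first show that $\HH_t(y_i)$ has no transversal of size at most $2t+1$. Suppose that $T$ is a minimal one. Then $T\subseteq Z(y_i)$, so $T$ misses $A\cup\{u\}$ by (\ref{eq:free}). Hence $W\cap(T\cup\{u\})$ lies in $B\cup\{u\}$ and misses $Z(y_j)$. By Lemma \ref{lem:core}(ii) there is a set $V\in\HH_{t-1}(y_j)$ disjoint from $T\cup\{u\}$. A codeword that differs from $y_j$ precisely on $V$ differs from $y_i$ precisely on $V\cup\{u\}$. So $V\cup\{u\}$ is a member of $\HH_t(y_i)$ disjoint from $T$, a contradiction. By symmetry, $\HH_t(y_j)$ has no transversal of size at most $2t+1$ either.

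Next consider $y_0$. Since $u\notin Z(y_j)$, some $V\in\HH_{t-1}(y_j)$ avoids $u$, and then $V\cup\{u\}\in\HH_t(y_0)$. Thus $\HH_t(y_0)$ is nonempty. We chose $u$ outside $Z(y_0)$, so Lemma \ref{lem:core}(ii) gives a set $W_0\in\HH_t(y_0)$ that avoids $u$.

Finally, choose $W_i\in\HH_t(y_i)$ disjoint from $W_0\cup\{u\}$, and then $W_j\in\HH_t(y_j)$ disjoint from $W_0\cup W_i\cup\{u\}$. Lemma \ref{lem:line} applied to $y_0,y_i,y_j$ gives a triangle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qary}(ii)]
For $t=1$ the bound is trivial. If $t\geq2$ and $|C|>K3^n/n^{t-1}$, then Proposition \ref{prop:reduction} with $s=t-1$ gives a homogeneous pair with a saturated composition of size at most $t-2$. Lemma \ref{lem:three} applies.
\end{proof}

\subsection{A fourth letter}

\begin{proof}[Proof of Theorem \ref{thm:qary}(iii)]
By (\ref{eq:restrict}) we may assume that $q=4$. Let $|C|>K4^n/n^t$. Proposition \ref{prop:reduction} gives a homogeneous pair without a decodable composition of size $t$. We must find a triangle, so by Lemma \ref{lem:three} we may assume that there is no saturated composition of size at most $t-2$.

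Let $a$ be a largest decodable composition of the form $(a_1,0,a_3)$. It is saturated for $\{1,3\}$, so $|a|=t-1$. For $h=1,2,3$ the composition $a+\eps_h$ is not decodable, and therefore $h$ is not pinned at it. In the configuration of $a$, put $S_h\coloneqq W\cap Z(y_h)$. By (\ref{eq:config}) and Lemma \ref{lem:rules}(i),
\[
S_1\subseteq B,\qquad S_2\subseteq A\cup B,\qquad S_3\subseteq A.
\]

We claim that these three sets are pairwise disjoint. Suppose that $S_2$ and $S_3$ have a common element. It lies in $A$, so $a_1\geq1$ and the letter $1$ is pinned at both $a+\eps_2$ and $a+\eps_3$. The composition $b\coloneqq(0,0,a_3)$ is decodable by Lemma \ref{lem:rules}(iii). Its size is at most $t-2$, so it is not saturated for $\{2,3\}$. Hence some $h\in\{2,3\}$ is pinned at $b+\eps_h$, and $b+\eps_h$ is decodable. By Lemma \ref{lem:rules}(ii), the letter $1$ is pinned at $b+\eps_h+k\eps_1$ for $k=1,\ldots,a_1$. So these compositions are decodable in turn. The last one is $a+\eps_h$, which has size $t$, a contradiction. Exchanging the roles of the letters $1$ and $3$ shows that $S_1\cap S_2=\emptyset$. This proves the claim.

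The set $W$ belongs to $\HH_t(y_h)$ for $h=1,2,3$. By Lemma \ref{lem:core}(ii), any set of size at most $2t+2$ that misses $S_h$ is therefore disjoint from some member of $\HH_t(y_h)$. So we can choose successively
\begin{align*}
W_1&\in\HH_t(y_1)\text{ disjoint from }S_2\cup S_3\cup\{u\},\\
W_2&\in\HH_t(y_2)\text{ disjoint from }W_1\cup S_3\cup\{u\},\\
W_3&\in\HH_t(y_3)\text{ disjoint from }W_1\cup W_2\cup\{u\}.
\end{align*}
Lemma \ref{lem:line} gives a triangle.
\end{proof}

\subsection{A matching construction}

We write each letter with two bits. The high bits are protected by an extended binary BCH code, and the low bits by a single parity check.

\begin{proposition}\label{prop:colour}
Consider a space of words with $n\in\Z_+$ coordinates over alphabets of size $3$ or $4$, and any number of binary coordinates. It can be partitioned into at most $2^{t+2}(n+1)^t$ codes, none of which contains two words at an odd distance less than $2t+2$.
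\end{proposition}

\begin{proof}
Number the nonbinary coordinates $1,\ldots,n$. Let $\F$ be a field of characteristic $2$ with $n<|\F|\leq2(n+1)$, and choose distinct nonzero $\xi_1,\ldots,\xi_n\in\F$. Read the letters as integers, and for a word $v$ let $L(v)\coloneqq\{i\mid v_i\geq2\}\subseteq[n]$. Partition the words according to
\[
\sum_iv_i\bmod2,\qquad|L(v)|\bmod2,\qquad\sum_{i\in L(v)}\xi_i^k\quad(k=1,3,\ldots,2t-1).
\]
There are at most $4|\F|^t$ classes. Let $v$ and $w$ be in the same class, and let $D$ be the symmetric difference of $L(v)$ and $L(w)$.

If $D=\emptyset$, then $v_i-w_i=\pm1$ wherever $v$ and $w$ differ. The first check shows that $d_H(v,w)$ is even. Now let $D\neq\emptyset$. We have $\sum_{i\in D}\xi_i^k=0$ for all odd $k<2t$, and by squaring for all $k\in[2t]$. Since Vandermonde matrices on distinct elements are invertible, $|D|>2t$. The second check shows that $|D|$ is even. Hence $d_H(v,w)\geq|D|\geq2t+2$.
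\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:qary}(iv) and \ref{thm:main}]
A largest class in Proposition \ref{prop:colour} gives both lower bounds on the size of codes. The partition itself gives the upper bound on the chromatic number.

If $n_3\geq1$, split a code in $X$ according to its binary coordinates. Theorem \ref{thm:qary}(i) gives
\[
M(n_2,n_3,d)\leq2^{n_2}\alpha_3(n_3,d)\leq2^tK\cdot\frac{2^{n_2}3^{n_3}}{(n_3+1)^t}.
\]
For $n_3=0$ the upper bound is trivial. The chromatic number is at least $|X|/M(n_2,n_3,d)$, which completes the proof.
\end{proof}

\section{The semidefinite bounds}\label{sec:sdp}

In this section we prove Theorem \ref{thm:sdp}. A feasible function for $k=3$ in (\ref{eq:sdp}) restricts to a feasible function for $k=2$, so $M_2\geq M_3$.

\subsection{Triples}

Let $I$ and $J$ denote identity and all-ones matrices. The matrix $\frac32I-\frac12J$ is positive semidefinite in orders $2$ and $3$. Taking tensor products, we see that the $X\times X$ matrix $Q$ with entries $Q_{v,w}\coloneqq(-\frac12)^{d_H(v,w)}$ is positive semidefinite. Define
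\[
G_{v,w}\coloneqq(1+2^dQ_{v,w})^2,\qquad\kappa\coloneqq(2^d+1)^2,\qquad\rho\coloneqq\kappa^{-2}.
\]
Then $0\leq G_{v,w}\leq\kappa=G_{v,v}$. Since $d$ is odd, $G_{v,w}=0$ if $d_H(v,w)=d$. By the Schur product theorem, $G-J$ is positive semidefinite. For $C\in\CC_3$ put
\[
x(C)\coloneqq\rho^{|C|}\prod_{\{v,w\}\subseteq C}G_{v,w},
\]
where the product runs over the two-element subsets of $C$. (This is the form of Kirkwood's superposition approximation \cite{Kirkwood}.)

Conditions (i) and (ii) of (\ref{eq:sdp}) hold, and so does (iii) for $|D|\geq2$, since $x\geq0$. For $|D|\leq1$ we take the Schur complement of the positive entry $x(D)$. For $D=\emptyset$ it equals
\[
\rho^2(G-J)+\rho(1-\rho\kappa)I,
\]
which is positive semidefinite. For $D=\{c\}$, its entry at $v,w\in X\setminus\{c\}$ is
\[
\rho^3G_{c,v}(G_{v,w}-1)G_{c,w}+I_{v,w}\,\rho^2G_{c,v}(1-\rho\kappa G_{c,v}).
\]
The first term defines a positive semidefinite matrix, and the second a nonnegative diagonal matrix. So $x$ is feasible, and $M_3(n_2,n_3,d)\geq\rho|X|$.

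\subsection{Quadruples}

Let $n_3\geq2t$ and let $x$ be feasible for $k=4$. By averaging, we may assume that $x$ is invariant under the isometries of $X$. Let $\rho$ now be its value on single words. Let $p$ be its value on pairs of words that differ in $2t$ ternary coordinates and nowhere else. Condition (iii) for $D=\emptyset$ provides vectors $f_C$, for $C\in\CC_2$, with $\langle f_C,f_{C'}\rangle=x(C\cup C')$. In particular $\|f_\emptyset\|=1$ and $p\geq0$.

Let $v$ have the letter $1$ in $2t-1$ ternary coordinates and $0$ elsewhere. For each of the other $r\coloneqq n_3-2t+1$ ternary coordinates $u$, put $C_u\coloneqq\{v+e_u,-v-e_u\}$. Then $x(C_u)=p$. For $u\neq u'$ the words $v+e_u$ and $-v-e_{u'}$ are at distance $d$, so the vectors $f_{C_u}$ are pairwise orthogonal. The Cauchy--Schwarz inequality for $f_\emptyset$ and $\sum_uf_{C_u}$ gives $(rp)^2\leq rp$. Hence $p\leq1/r$.

Next take $s\coloneqq\lfloor n_3/t\rfloor$ words $w_1,\ldots,w_s$ whose supports are disjoint sets of $t$ ternary coordinates. The same inequality for $f_\emptyset$ and $\sum_if_{\{w_i\}}$ gives
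\[
s^2\rho^2\leq s\rho+s(s-1)p.
\]
Therefore $\rho^2\leq\rho/s+1/r$, and so $\rho\leq1/s+1/\sqrt r$. This completes the proof of Theorem \ref{thm:sdp}.

\section{Table}\label{sec:table}

The table lists orders of magnitude of the densities $\alpha_q(n,d)/q^n$ and $T_q(n,d)/q^n$, for fixed $q$, fixed odd $d=2t+1$ and $n\to\infty$. The earlier constructions shown are the checksum, BCH and Ramsey constructions in \cite{CMN}. In every row, the earlier upper bounds known to us are of constant order. A dash means that we obtain nothing new.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccccc}
\hline
Quantity & $q$ & $d$ & Earlier construction & \textbf{New lower bound} & \textbf{New upper bound}\\
\hline
$\alpha_q$ & $3$ & $3$ & $n^{-1-o(1)}$ & $n^{-1}$ & $n^{-1}$\\
$\alpha_q$ & $3$ & $\geq5$ & $n^{-\lfloor2d/3\rfloor}$ & $n^{-t}$ & $n^{-t}$\\
$T_q$ & $3$ & $3$ & $\log\log n/\log n$ & -- & --\\
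$T_q$ & $3$ & $\geq5$ & $n^{-\lfloor2d/3\rfloor}$ & $n^{-t}$ & $n^{-(t-1)}$\\
$\alpha_q$, $T_q$ & $4$ & $3$ & $n^{-1-o(1)}$ & $n^{-1}$ & $n^{-1}$\\
$\alpha_q$, $T_q$ & $4$ & $\geq5$ & $n^{-\lfloor3d/4\rfloor}$ & $n^{-t}$ & $n^{-t}$\\
$\alpha_q$, $T_q$ & $\geq5$ & $3$ & $n^{-1-o(1)}$ & -- & $n^{-1}$\\
\hline
\end{tabular}
\end{center}

\end{document}
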